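\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Zc{\mathcal{Z}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\vfb{v_{\rm FB}}
\def\vlin{v_{\rm lin}}

\begin{document}

\title{Confidential incentive schemes for interacting agents with exponential utility: exact short- and long-horizon values}
\author{Claude}
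\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a continuous-time principal--multiagent problem in which the principal may instruct each agent confidentially. All parties have exponential utility, transfers are unrestricted, and the principal selects the equilibrium. The agents choose actions in compact sets and jointly control the drift of a public Brownian signal. The drift may be nonlinear and non-additive. We require that it be Lipschitz and that every action can be enforced with a quadratic margin. We identify the optimal value per unit of time, over all mediated mechanisms, in both the short- and the long-horizon limit. Each limit is the value of an explicit static program, and the two enclose the value at every horizon. The first best can be approached at a given horizon if and only if the short-horizon program has the first-best value. With finitely many actions, the only deviations that are costly to deter are those whose effect on the signal does not depend on what the other agents do. Consequently, when two or more agents have equally many actions, the first best can be approached at every horizon for almost every drift. In the ESG disclosure model of Ben Tahar, Possama\"i and Tan with bounded efforts, the same conclusion holds as soon as each agent takes part in a bilinear spillover, however small.
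\end{abstract}

\section{Introduction}

Sustainability data are often produced jointly. The emissions report of a firm relies on those of its suppliers, and an audit is more useful when the underlying measurements are good. Ben Tahar, Possama\"i and Tan \cite{BPT} study how a risk-averse platform should reward a team of data producers whose signals are correlated with a traded factor. Their optimal contract is linear, and its coefficients solve a static problem. This is an instance of the principle of Holmstr\"om and Milgrom \cite{HM}, which was extended to teams by Koo, Shim and Sung \cite{KSS} and by \'Elie and Possama\"i \cite{EP}.

\medskip
These results assume that each agent observes everything on which his pay depends. The assumption matters in \cite{BPT}, where an agent is also paid on the signals of his peers: to interpret those signals, he must know what his peers were asked to do. A platform does not have to tell him. Once instructions are confidential, however, the usual reduction to a backward stochastic differential equation is no longer available. The agents hold different beliefs, and the beliefs of an agent who deviates are not those which the principal attributes to him. When efforts interact, a deviation is also an experiment, because its outcome reveals what the others are doing.

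\medskip
We show that the problem nevertheless reduces to a static one for short and for long horizons. We keep exponential utilities and Brownian noise. We allow compact action sets, which may be finite or multi-dimensional, and any Lipschitz drift under which each action can be enforced with a quadratic margin (Assumption \ref{ass}). Let $V_T$ be the supremum of the total certainty equivalent over all mechanisms and equilibria with horizon $T$. We exhibit two static programs, with values $v_0$ and $v_1$, such that
\[
v_0\le \frac{V_T}{T}\le v_1,\qquad \lim_{T\to0}\frac{V_T}{T}=v_0,\qquad \lim_{T\to\infty}\frac{V_T}{T}=v_1 .
\]

In the first regime, $T\to0$, the principal can give incentives through action profiles that are almost never played. An agent's pay may be very sensitive to the signal at some profiles of his peers and have the opposite sensitivity at others. Only the sum of these sensitivities has to be borne as risk. In the second regime, $T\to\infty$, she has one more instrument. At a fixed cost, she can make an agent evaluate his contract as if his peers followed any distribution of actions that she likes.

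\medskip
With finitely many actions, it follows that agency costs come only from deviations whose effect on the signal is the same whatever the others do. If the agents have equally many actions, almost every drift admits no such deviation, and $V_T$ is then the first-best value at every horizon. In the model of \cite{BPT} with large bounded effort intervals, the linear contract is asymptotically optimal as $T\to0$. This is no longer true after adding arbitrarily small bilinear spillovers.

\medskip
The paper is related to the literature on mediated contracts, which starts with Myerson \cite{Myerson}. Rahman and Obara \cite{RO} and Rahman \cite{R12} use secret recommendations to overcome the team problem of Holmstr\"om \cite{H82} and to motivate monitors, with risk-neutral agents. The closest work is that of Rahman \cite{R14,Rcyp} on repeated games with frequent actions. There, a mediator randomises secretly so that a player cannot compute his own score from a public Brownian signal. This restores the gains from delayed information found by Abreu, Milgrom and Pearce \cite{AMP}, and yields folk theorems for patient players under identifiability conditions. We borrow this idea, and the condition in Corollary \ref{cor:generic} is a counterpart of his conditional identifiability. Rare and severe penalties go back to Mirrlees \cite{Mirrlees}. Sugaya and Wolitzky \cite{SW} bound the gains from withholding feedback in repeated games. Cacciamani \emph{et al.}\ \cite{CBCG} compute static randomised team contracts, and D\"utting \emph{et al.}\ \cite{DLTW} compare team contracts under public disclosure policies about an exogenous state.

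\medskip
Our contribution is to find the exact limiting values with risk-averse parties, whether or not efficiency is possible. Two arguments are needed. The upper bound views the signal under each agent's marginal-utility measure and in his own filtration, and then combines these views through H\"older's inequality. The lower bound constructs exact Nash equilibria, and controls the gain from experimentation by a geometric mean of likelihoods.

\medskip
The results have two limitations. When $v_0<v_1$, we bound $V_T$ at intermediate horizons but do not compute it. Moreover, $V_T$ is a supremum, and our schemes approach it with large stakes in rare scenarios. As in \cite{HM,BPT}, liability is unlimited.

\medskip
Section \ref{sec:model} presents the model and the main theorem. Section \ref{sec:structure} treats finite action sets and the ESG model, and gives the economic interpretation. The longer proofs are in Appendix \ref{app}.

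{\small\paragraph{Notation and conventions.}
We write $\|\cdot\|$ for the Euclidean norm and $\Ec$ for the stochastic exponential. The principal has index $0$ and the agents have indices $1,\dots,n$, with $n\ge2$. Sums over $i$ without limits run over the agents. For sets $A_1,\dots,A_n$ we put $A\coloneqq\prod_iA_i$ and $A_{-i}\coloneqq\prod_{j\ne i}A_j$. When agent $i$ is fixed, $(x,e)$ is the profile in which he plays $x\in A_i$ and the others play $e\in A_{-i}$. A finitely supported probability $\mu$ on $A$ has marginals $\mu_i$ and conditional laws $\mu(e|x)$. Filtrations satisfy the usual conditions.}

\section{Principal--multiagent model}\label{sec:model}

Agent $i$ chooses actions in a compact metric space $(A_i,d_i)$ and has a continuous cost $c_i:A_i\to\R$. The signal is $\R^d$-valued, and its drift is a continuous function $b:A\to\R^d$. We fix $B>0$ with $\|b\|\le B$. The revenue of the principal is $\pi\cdot X_T$, where $X$ is the signal and $\pi\in\R^d$. The risk aversions are $\gamma_0,\dots,\gamma_n>0$, and we set
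\[
\tau_i\coloneqq\frac1{\gamma_i},\quad \tau\coloneqq\sum_{i=0}^n\tau_i,\quad w_i\coloneqq\frac{\tau_i}{\tau},\quad s(a)\coloneqq\pi\cdot b(a)-\sum_ic_i(a_i),\quad \vfb\coloneqq\max_As-\frac{\|\pi\|^2}{2\tau}.
\]
The number $\vfb$ is the first-best value per unit of time. It corresponds to an efficient profile, with party $i$ holding the share $w_i$ of the revenue, as in Wilson \cite{Wilson}.

\subsection{Problem of the agents}

A \emph{mechanism} with horizon $T$ consists of
\begin{itemize}
\item[$(i)$] a filtered probability space $(\Omega,\Fc_T,\F,\P)$ carrying a standard $\R^d$-valued $\F$--Brownian motion $X$;
\item[$(ii)$] for each agent, a filtration $\G^i\subset\F$ to which $X$ is adapted;
\item[$(iii)$] real random variables $\xi^1,\dots,\xi^n$, the payments, with $\mathrm{e}^{-\gamma_i\xi^i}\in L^r(\P)$ for some $r>1$.
\end{itemize}
Agent $i$ observes $\G^i$. This covers private randomisation, secret contract terms, and private messages sent at any time on the basis of the past of $X$. The classical model is the case where all filtrations are generated by $X$.

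\medskip
A strategy of agent $i$ is an $A_i$-valued $\G^i$-predictable process $\alpha^i$. A profile $\alpha$ induces the probability $\P^\alpha$ with density $\Ec(\int b(\alpha_t)\cdot\d X_t)_T$, under which $X$ has drift $b(\alpha)$. The certainty equivalent of agent $i$ is the finite number
\[
y_i(\alpha)\coloneqq-\tau_i\log\E^{\P^\alpha}\bigg[\exp\bigg(-\gamma_i\Big(\xi^i-\int_0^Tc_i(\alpha^i_t)\d t\Big)\bigg)\bigg].
\]
The profile is a \emph{Nash equilibrium} if no agent can raise his certainty equivalent by changing his own strategy.

\subsection{Problem of the principal}

The certainty equivalent of the principal and the value of the problem are
\[
y_0(\alpha)\coloneqq-\tau_0\log\E^{\P^\alpha}\Big[\mathrm{e}^{-\gamma_0(\pi\cdot X_T-\sum_i\xi^i)}\Big],\qquad V_T\coloneqq\sup\sum_{i=0}^ny_i(\alpha),
\]
where the supremum runs over all mechanisms and all their Nash equilibria. Adding constants to the payments does not change the equilibria. Hence, if the agents have reservation certainty equivalents $r_i$, the optimal certainty equivalent of the principal is $V_T-\sum_ir_i$.

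\subsubsection{Two static programs}

A \emph{schedule} for agent $i$ is a finite $\R^d$-valued Borel measure $\zeta$ on $A_{-i}$. One should think of $\zeta(\d e)$ as the sensitivity of his pay to the signal when his peers play $e$, multiplied by the weight that he attaches to this event. Put
\[
u_i^\zeta(x)\coloneqq\int_{A_{-i}}b(x,e)\cdot\zeta(\d e)-c_i(x).
\]
We say that $\zeta$ \emph{enforces} $x$ if $x$ maximises $u_i^\zeta$. It does so \emph{with margin} $\eta$ if
\[
u^\zeta_i(x)-u^\zeta_i(x')\ge\eta\, d_i(x,x')^2,\quad x'\in A_i.
\]

\begin{assumption}\label{ass}
There are a constant $K$ and non-empty finite sets $F_i\subset A_i$ such that, for every agent $i$,
\begin{itemize}
\item[$(i)$] $\|b(x,e)-b(x',e)\|\le Kd_i(x,x')$ for all $x,x'\in A_i$ and $e\in A_{-i};$
\item[$(ii)$] every $x\in A_i$ is enforced with a positive margin by a schedule $\zeta^\circ_{i,x}$ which is carried by $F_{-i}$ and satisfies $\|\zeta^\circ_{i,x}(A_{-i})\|\le K$.
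\end{itemize}
\end{assumption}

For example, $(ii)$ holds if each $A_i$ is a convex subset of a Euclidean space, $c_i$ is $C^1$ and strongly convex, and there are one profile $e$ and one matrix $M$ with $Mb(x,e)=x$ for all $x\in A_i$. It suffices to place the mass $M^\top\nabla c_i(x)$ at $e$. Finite action sets are treated in Proposition \ref{prop:finite}.

\medskip
Define the convex sets
\[
\Zc_i(x)\coloneqq\big\{\zeta(A_{-i}):\zeta\text{ enforces }x\big\},\qquad \Bc_i(x)\coloneqq\mathrm{conv}\big\{b(x,e):e\in A_{-i}\big\}.
\]
A \emph{plan} $(\mu,z)$ is a finitely supported probability $\mu$ on $A$, together with $\R^d$-valued functions $z_0,\dots,z_n$ on its support such that $\sum_{i=0}^nz_i=\pi$. Its value is
\[
J(\mu,z)\coloneqq\E_\mu\bigg[s(a)-\sum_{i=0}^n\frac{\gamma_i}2\|z_i(a)\|^2\bigg].
\]
For $p\in[0,1]$, the plan is \emph{$p$-feasible} if, for every agent $i$ and every $x$ with $\mu_i(x)>0$,
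\begin{equation}\label{eq:feas}
\E_\mu[z_i|a_i=x]\in\Zc_i(x)+p\tau_i\big(\E_\mu[b|a_i=x]-\Bc_i(x)\big).
\end{equation}
Let $v_p$ be the supremum of $J$ over $p$-feasible plans. Since $\E_\mu[b|a_i=x]\in\Bc_i(x)$, we have $v_0\le v_1\le\vfb$.

\paragraph{How to read the programs.}
The law $\mu$ describes the instructions, and $z_i$ is the exposure of party $i$ to the signal. Public linear contracts correspond to the case where $p=0$, $\mu$ is a point mass at some $a$, and the schedule of agent $i$ is concentrated at $a_{-i}$. The program $v_0$ allows correlated instructions and schedules which charge any profile. The program $v_1$ also lets the principal replace the true drift $\E_\mu[b|a_i=x]$ by any element of $\Bc_i(x)$.

\subsubsection{The optimal value}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and put $\vartheta_T\coloneqq w_0/(w_0+2B\sqrt T+B^2T)$. Then, for every $T>0$,
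\begin{equation}\label{eq:main}
v_0\le\frac{V_T}T\le\min\big\{v_1,\;\vartheta_Tv_0+(1-\vartheta_T)\vfb\big\}.
\end{equation}
Moreover,
\[
\lim_{T\to0}\frac{V_T}T=v_0,\qquad\lim_{T\to\infty}\frac{V_T}T=v_1.
\]
The equality $V_T=T\vfb$ holds for one horizon if and only if it holds for all horizons, and this happens if and only if $v_0=\vfb$.
\end{theorem}

The theorem rests on the next three results, which are proved in Appendix \ref{app}.

\begin{proposition}[Upper bounds]\label{prop:upper}
Under Assumption \ref{ass}, the second inequality in \eqref{eq:main} holds for every $T>0$.
\end{proposition}

Condition \eqref{eq:feas} says that there are a schedule $\zeta_{i,x}$ enforcing $x$ and a finitely supported probability $\phi_{i,x}$ on $A_{-i}$ such that
\begin{equation}\label{eq:feas2}
\E_\mu[z_i|a_i=x]=\zeta_{i,x}(A_{-i})+p\tau_i\sum_e\big(\mu(e|x)-\phi_{i,x}(e)\big)b(x,e).
\end{equation}
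We call the plan \emph{$(p,\eta)$-regular} if the support of $\mu$ is a product $A'=\prod_iA_i'$, and these objects can be chosen so that each $\phi_{i,x}$ has support $A'_{-i}$, and each $\zeta_{i,x}$ is carried by $A'_{-i}$ and enforces $x$ with margin $\eta$. The margin still refers to all deviations in $A_i$.

\begin{lemma}[Regular plans]\label{lem:reg}
Let Assumption \ref{ass} hold, and let $p_\star\in\{0,1\}$ and $\eps>0$. There is $\eta>0$ such that, for every $p\in(0,1)$ close enough to $p_\star$, some $(p,\eta)$-regular plan has value at least $v_{p_\star}-\eps$.
\end{lemma}

\begin{proposition}[Implementation]\label{prop:impl}
Let Assumption \ref{ass} hold. Let $(\mu,z)$ be $(p,\eta)$-regular, where $p\in(0,1)$ and $2K^2p(1-p)<\gamma_i\eta$ for every agent $i$. Then, for every $T>0$,
\begin{equation}\label{eq:impl}
V_T\ge TJ(\mu,z)-\sum_i\tau_i\log\frac1{1-p}.
\end{equation}
The bound is obtained with mechanisms in which each agent receives one private message, at time $0$.
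\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
In Lemma \ref{lem:reg}, the margin does not depend on $p$, so Proposition \ref{prop:impl} applies for $p$ close to $p_\star$. Taking $p_\star=0$ and letting $p\to0$ gives $V_T\ge T(v_0-\eps)$. Taking $p_\star=1$, fixing $p$ and letting $T\to\infty$ gives $\liminf V_T/T\ge v_1-\eps$. All the claims now follow from Proposition \ref{prop:upper}, since $\vartheta_T>0$ and $\vartheta_T\to1$ as $T\to0$.
\end{proof}

\paragraph{Interpretation of the scheme.}
With probability close to one, the principal draws instructions from $\mu$, renews them frequently, and gives agent $i$ an exposure close to $z_i$. For each agent there is also a rare scenario, of which he alone is not informed. In it, his peers follow $\phi_{i,x}$ and he pays a fine. The fine is chosen so that this scenario carries the weight $p$ in his expected marginal utility, however unlikely it is. His exposures in the rare scenario keep this weight constant along every path, as long as he obeys. The cost of the arrangement is the last term of \eqref{eq:impl}, which does not grow with $T$. This is why $p\to0$ is used for short horizons and $p\to1$ for long ones.

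\section{Structure of the optimal value}\label{sec:structure}

\subsection{Finite action sets}

Suppose that every $A_i$ is finite, and extend $b(\cdot,e)$ and $c_i$ linearly to probabilities $\sigma$ on $A_i$. We call $\sigma$ a \emph{separable deviation} from $x$ if $b(\sigma,e)-b(x,e)$ does not depend on $e\in A_{-i}$. We then denote this vector by $\Delta(\sigma,x)$.

\begin{proposition}[Only separable deviations matter]\label{prop:finite}
Let the action sets be finite. Then
\begin{equation}\label{eq:farkas}
\Zc_i(x)=\big\{z\in\R^d:z\cdot\Delta(\sigma,x)\le c_i(\sigma)-c_i(x)\text{ for every separable deviation $\sigma$ from $x$}\big\}.
\end{equation}
Assumption \ref{ass} holds if and only if there is no agent $i$, action $x$ and probability $\sigma$ on $A_i\setminus\{x\}$ with $b(\sigma,\cdot)=b(x,\cdot)$ and $c_i(\sigma)\le c_i(x)$. In that case
\begin{itemize}
\item[$(i)$] $V_T=T\vfb$ if and only if some maximiser $a$ of $s$ satisfies $w_i\pi\in\Zc_i(a_i)$ for every agent $i;$
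\item[$(ii)$] there is a constant $C$ such that $Tv_1-C\log T\le V_T\le Tv_1$ for all $T\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $z\in\Zc_i(x)$ if and only if the linear system
\[
\sum_e\zeta(e)=z,\qquad\sum_e\zeta(e)\cdot\big(b(x',e)-b(x,e)\big)\le c_i(x')-c_i(x),\quad x'\ne x,
\]
has a solution. Farkas's lemma gives \eqref{eq:farkas}. Assumption \ref{ass} amounts to the solvability of the inequalities alone in strict form, and the theorem of the alternative for strict inequalities gives the stated condition.

The suprema $v_p$ are attained. Indeed, along a maximising sequence we may assume that $\mu^k\to\mu$ and that the bounded vectors $\sqrt{\mu^k(a)}z_i^k(a)$ converge. Then $z^k_i(a)$ converges if $\mu(a)>0$, and $\mu^k(a)z_i^k(a)\to0$ otherwise. The sets $\Zc_i(x)$ are closed by \eqref{eq:farkas} and the sets $\Bc_i(x)$ are compact. Hence the limit plan is $p$-feasible, and its value is at least $v_p$.

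$(i)$ A plan has value $\vfb$ if and only if $\mu$ is carried by maximisers of $s$ and $z_i\equiv w_i\pi$ for all $i$. The claim follows from Theorem \ref{th:main}.

$(ii)$ Take an optimal plan for $v_1$ and apply Step 2 of the proof of Lemma \ref{lem:reg}, with $A'=A$ and mixing weight $\delta=1/T$. The margin is at least a constant multiple of $\delta$, so we may take for $1-p$ a small constant multiple of $\delta$. The value of the plan changes by $O(\delta)$, and \eqref{eq:impl} gives the lower bound.
\end{proof}

\begin{corollary}[Generic efficiency]\label{cor:generic}
Let the action sets be finite, with $|A_i|-1\le d(|A_{-i}|-1)$ for every $i$. For Lebesgue-almost every $b\in(\R^d)^A$, we have $V_T=T\vfb$ for all horizons, costs, revenue vectors and risk aversions. The dimension condition holds for every $d\ge1$ when the agents have equally many actions.
\end{corollary}

\begin{proof}
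Fix $i$ and $e_0\in A_{-i}$, and put $P(x)\coloneqq(b(x,e)-b(x,e_0))_{e\ne e_0}\in\R^{d(|A_{-i}|-1)}$. The linear map $b\mapsto(P(x))_{x\in A_i}$ is onto, so these points are affinely independent for almost every $b$. A separable deviation from $x$ satisfies $\sum_{x'}\sigma(x')P(x')=P(x)$, and is therefore the point mass at $x$. By Proposition \ref{prop:finite}, Assumption \ref{ass} holds and $\Zc_i(x)=\R^d$, so part $(i)$ applies.
\end{proof}

\subsection{ESG disclosure with a traded factor}

In \cite{BPT}, agent $i$ controls the drift $a_i$ of a signal $Q^i$ with volatility $\nu_i>0$, at the cost $k_ia_i^2/2$, where $k_i>0$. The noises of these signals are independent. That of $Q^i$ has correlation $\rho_i/\sqrt n$ with the return of a traded factor $S$, where $|\rho_i|<1$. We take $(Q,S)$ as the observed process. Let $\Sigma$ be the covariance matrix of $(Q,\log S)$ per unit of time. Removing the initial values and the known drift of $\log S$, and multiplying by $\Sigma^{-1/2}$, gives our model with $d=n+1$ and $b(a)=\sum_ia_ib_i$. Here $b_i$ is the $i$th column of $\Sigma^{-1/2}$, $\pi=\Sigma^{1/2}(1,\dots,1,0)^\top$, and $\gamma_0=\gamma_{\rm P}/n$ in the notation of \cite{BPT}. Block inversion of $\Sigma$ gives
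\[
\pi\cdot b_i=1,\qquad b_i\cdot b_j=\frac1{\nu_i\nu_j}\bigg(\mathbf 1_{\{i=j\}}+\frac{\rho_i\rho_j}{n-\|\rho\|^2}\bigg).
\]
With $\chi_i(y)\coloneqq(y-y^2/2)/k_i$, the linear contract of \cite{BPT} has total value per unit of time
\begin{equation}\label{eq:lin}
\vlin\coloneqq\max\bigg\{\sum_i\chi_i(b_i\cdot z_i)-\sum_{i=0}^n\frac{\gamma_i}2\|z_i\|^2:\sum_{i=0}^nz_i=\pi\bigg\}.
\end{equation}
We restrict efforts to $A_i=[-L,L]$, with $L>0$, and allow spillovers $b_{ij}=b_{ji}\in\R^d$:
\[
b(a)=\sum_ia_ib_i+\sum_{i<j}a_ia_jb_{ij}.
\]
Assumption \ref{ass} holds with $F_i=\{0\}$, by the example which follows it.

\begin{proposition}[Spillovers and horizon]\label{prop:esg}
$(i)$ If for every $i$ there is $j\ne i$ with $b_{ij}\ne0$, then $V_T=T\vfb$ for every $T>0$.

\smallskip
$(ii)$ If all $b_{ij}$ vanish and $L$ is large enough, then $v_0=\vlin<\vfb$. If moreover all $\rho_i$ are non-zero, then $v_1=\vfb$ for $L$ large enough.
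\end{proposition}

\begin{proof}
$(i)$ Let $e\in A_{-i}$ have $e_j=L$ and all other coordinates zero. Given $z\in\R^d$, consider the schedule with mass $z-z'$ at $0$ and mass $z'$ at $e$. Up to a constant,
\[
u_i^\zeta(x')=(z\cdot b_i+Lz'\cdot b_{ij})x'-k_i(x')^2/2 .
\]
A suitable choice of $z'$ enforces any given action. Thus $\Zc_i\equiv\R^d$ and $v_0=\vfb$.

$(ii)$ Let $z^\star$ solve \eqref{eq:lin} and put $y_i^\star\coloneqq b_i\cdot z_i^\star$. For large $L$, the profile $(y_i^\star/k_i)_i$ is available, so $v_0\ge\vlin$. Conversely, take a $0$-feasible plan and put $Y_i\coloneqq b_i\cdot\E_\mu[z_i|a_i]$. Then $a_i$ is the projection of $Y_i/k_i$ on $[-L,L]$. The first-order conditions $\gamma_iz_i^\star=\gamma_0z_0^\star+\chi_i'(y_i^\star)b_i$ and Jensen's inequality give
\[
J(\mu,z)-\vlin\le\sum_i\E_\mu\bigg[\chi_i(k_ia_i)-\chi_i(y_i^\star)-\chi_i'(y_i^\star)(Y_i-y_i^\star)-\frac{\gamma_i(Y_i-y_i^\star)^2}{2\|b_i\|^2}\bigg].
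\]
If $|Y_i|\le k_iL$, the bracket is non-positive by concavity. Otherwise it is non-positive for large $L$, because $\chi_i\le1/(2k_i)$. Hence $v_0=\vlin$. Equality with $\vfb$ would require both $z^\star_i=w_i\pi$ and $y_i^\star=1$, which is impossible as $w_i<1$.

Finally, consider the plan $a_i=1/k_i$, $z_i=w_i\pi$. Here $\Zc_i(a_i)=\{z:b_i\cdot z=1\}$. The plan is therefore $1$-feasible if, for each $i$, some $e\in A_{-i}$ satisfies
\[
\sum_{j\ne i}(b_i\cdot b_j)(e_j-1/k_j)=\gamma_i(1-w_i).
\]
If all $\rho_i$ are non-zero, then so are all $b_i\cdot b_j$, and such an $e$ exists for large $L$.
\end{proof}

\subsection{Economic interpretation}

\paragraph{Short horizons.}
Formula \eqref{eq:farkas} distinguishes two kinds of behaviour. Suppose that an action consists of a real project and a cosmetic adjustment of the report, each chosen from a finite set. Suppose also that the projects interact generically, as in Corollary \ref{cor:generic}, while the adjustments shift the drift additively. A separable deviation must then leave the project unchanged. The choice of project thus places no constraint on risk sharing, and the only constraints left in \eqref{eq:farkas} come from window dressing.

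\paragraph{Long horizons.}
When the relationship is long, even a separable deviation becomes cheaper to deter, provided that the peers can move the signal in the relevant direction. In Proposition \ref{prop:esg}.$(ii)$ they can do so because of the traded factor: the signals have independent noises, but these noises are correlated given $S$. The value per unit of time then tends to that of the linear contract as $T\to0$, and to the first best as $T\to\infty$.

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix a mechanism and a Nash equilibrium $\alpha$, with certainty equivalents $y_i$. We may assume that $y_0>-\infty$. Put $W\coloneqq X-\int b(\alpha_t)\d t$ and
\[
D_i\coloneqq\exp\bigg(-\gamma_i\Big(\xi^i-\int_0^Tc_i(\alpha_t^i)\d t-y_i\Big)\bigg),\qquad D_0\coloneqq\exp\bigg(-\gamma_0\Big(\pi\cdot X_T-\sum_i\xi^i-y_0\Big)\bigg).
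\]
These variables have mean one under $\P^\alpha$. For an agent $i$, let $\Q_i$ have density $D_i$ with respect to $\P^\alpha$. Since $b$ and $c_i$ are bounded, $D_i\in L^{r'}(\P^\alpha)$ for some $r'>1$. We write $\Pi_i$ for the conditional expectation given the $\G^i$-predictable $\sigma$-field, under the probability $T^{-1}\d t\otimes\Q_i$.

\medskip
\emph{Step $1$: first-order conditions.}
Fix an agent $i$. By Girsanov's theorem in a general filtration \cite[Theorem III.3.24]{JS}, there is an $\F$-predictable $Z$, with $\int_0^T\|Z_t\|^2\d t<\infty$ almost surely, such that $W'\coloneqq W+\gamma_i\int Z_t\d t$ is an $(\F,\Q_i)$--Brownian motion. The entropy inequality, applied to the logarithm of $\Ec(-\gamma_i\int Z_t\cdot\d W_t)$ along a localising sequence, gives
\[
\frac{\gamma_i^2}2\E^{\Q_i}\bigg[\int_0^T\|Z_t\|^2\d t\bigg]\le\E^{\P^\alpha}[D_i\log D_i]<\infty .
\]
Fix $x\in A_i$, and put
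\[
\theta_t\coloneqq b(x,\alpha_t^{-i})-b(\alpha_t),\qquad g_t\coloneqq c_i(x)-c_i(\alpha^i_t)-Z_t\cdot\theta_t .
\]
Let $t'<t''$ and $G\in\Gc^i_{t'}$. Playing $x$ on $(t',t'']\times G$ multiplies the expected disutility of the agent by $1+\E^{\Q_i}[\mathbf 1_G(M_{t''}-1)]$, where $M_{t'}=1$ and
\[
\d M_t=M_t\big(\theta_t\cdot\d W_t+\gamma_i(c_i(x)-c_i(\alpha_t^i))\d t\big)=M_t\big(\theta_t\cdot\d W'_t+\gamma_ig_t\d t\big).
\]
The first form has bounded coefficients. By H\"older's inequality, $\|M_t-1\|_{L^2(\Q_i)}\le C\sqrt{t''-t'}$ on $[t',t'']$. The second form and the equilibrium property then give $\E^{\Q_i}[\mathbf 1_G\int_{t'}^{t''}M_tg_t\d t]\ge0$. Apply this to each interval of a partition of $(t',t'']$, add, and let the mesh tend to zero. Since $g$ is square-integrable, we obtain $\E^{\Q_i}[\mathbf 1_G\int_{t'}^{t''}g_t\d t]\ge0$. The sets $(t',t'']\times G$ form a semiring generating the predictable $\sigma$-field on $(0,T]\times\Omega$, so $\Pi_i[g]\ge0$ almost everywhere.

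A regular conditional law of $(\alpha^{-i},Z)$ defines, almost everywhere, a schedule $\zeta(\d e)\coloneqq\Pi_i[Z\mathbf 1_{\{\alpha^{-i}\in\d e\}}]$. It satisfies $\Pi_i[g]=u_i^\zeta(\alpha^i)-u_i^\zeta(x)$. Letting $x$ range over a countable dense set shows that $\zeta$ enforces $\alpha^i$. Therefore, almost everywhere,
\[
\bar z^i\coloneqq\Pi_i[Z]\in\Zc_i(\alpha^i),\qquad\beta^i\coloneqq\Pi_i[b(\alpha)]\in\Bc_i(\alpha^i).
\]
The innovation process $I^i\coloneqq X-\int(\beta^i_t-\gamma_i\bar z^i_t)\d t$ is a continuous $(\G^i,\Q_i)$-martingale. By L\'evy's theorem, it is a Brownian motion.

\medskip
\emph{Step $2$: two exponential inequalities.}
For $p\in\{0,1\}$, put $U^i\coloneqq\bar z^i+p\tau_i(b(\alpha)-\beta^i)$. Let $\kappa\coloneqq1$ if $p=1$, and $\kappa\coloneqq1+B\sqrt T$ if $p=0$. We claim that, for every bounded $\G^i$-predictable $\ell$,
\begin{equation}\label{eq:exp}
\E^{\Q_i}\big[\mathrm{e}^{\Phi_i(\ell)}\big]\le1,\quad\text{where}\quad \Phi_i(\ell)\coloneqq\int_0^T\ell_t\cdot\d W_t+\int_0^T\Big(\gamma_i\ell_t\cdot U^i_t-\frac{\kappa^2}2\|\ell_t\|^2\Big)\d t .
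\end{equation}
If $p=1$, then $\mathrm{e}^{\Phi_i(\ell)}=\Ec(\int\ell_t\cdot\d I^i_t)_T$ and the claim is clear. If $p=0$, put $\ell'\coloneqq-\kappa T\ell/(\kappa-1)$. Using $B^2T=(\kappa-1)^2$, we get $\Phi_i(\ell)=\kappa^{-1}\Phi'+(1-\kappa^{-1})\Phi''$, with
\[
\Phi'\coloneqq\log\Ec\Big(\kappa\int\ell_t\cdot\d I^i_t\Big)_T,\qquad \Phi''\coloneqq\frac1T\int_0^T\Big(\ell'_t\cdot\big(b(\alpha_t)-\beta^i_t\big)-\frac{B^2}2\|\ell'_t\|^2\Big)\d t .
\]
Clearly $\E^{\Q_i}[\mathrm{e}^{\Phi'}]=1$. Hoeffding's lemma \cite{Hoeffding} states that $\E[\mathrm{e}^{Y-\E[Y]}]\le\mathrm{e}^{c^2/2}$ when $|Y|\le c$. Jensen's inequality in $t$, followed by this lemma under $\Pi_i$, gives $\E^{\Q_i}[\mathrm{e}^{\Phi''}]\le1$. Convexity of the exponential proves \eqref{eq:exp}.

\medskip
\emph{Step $3$: multipliers for the static program.}
For $\ell=(\ell^1,\dots,\ell^n)\in(\R^d)^n$, put $m(\ell)\coloneqq(\pi-\sum_i\tau_i\ell^i)/\tau$ and $|\ell|_\tau^2\coloneqq\sum_i\tau_i\|\ell^i\|^2$. Define
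\[
H(\ell)\coloneqq\max\bigg\{\sum_i\ell^i\cdot z_i-\sum_{i=0}^n\frac{\gamma_i}2\|z_i\|^2:\sum_{i=0}^nz_i=\pi\bigg\}=\frac12|\ell|_\tau^2-\frac\tau2\|m(\ell)\|^2 .
\]
By the Cauchy--Schwarz inequality, $H-\frac{w_0}2|\cdot|_\tau^2$ is convex. Let
\[
\Psi(a,\ell)\coloneqq s(a)+H(\ell)-\sum_i\inf\big\{\ell^i\cdot\big(z+p\tau_i(b(a)-\beta)\big):z\in\Zc_i(a_i),\;\beta\in\Bc_i(a_i)\big\}.
\]
This function is convex and lower semicontinuous in $\ell$. It is finite exactly when each $\ell^i$ belongs to a convex cone which contains $0$ and depends only on $a_i$. We claim that there are bounded, not necessarily measurable, functions $\lambda_i:A_i\to\R^d$ such that, with $\lambda(a)\coloneqq(\lambda_i(a_i))_i$,
\begin{equation}\label{eq:dual}
\Psi(a,\lambda(a))\le v_p,\quad a\in A.
\end{equation}

First fix a finitely supported $\mu$. For a family $Y=(Y_i(x))$ of vectors, indexed by the pairs with $\mu_i(x)>0$, let $\varphi(Y)$ be the maximum of $J(\mu,z)$ subject to $\E_\mu[z_i|a_i]=Y_i(a_i)$ for all agents. This is a finite and strictly concave quadratic function. Let $Y^\star$ maximise it over the closure of the non-empty convex set $\mathcal K$ defined by \eqref{eq:feas}. Then $\varphi(Y^\star)\le v_p$. Put $\lambda\coloneqq-\nabla\varphi(Y^\star)$, the gradient being taken for the inner product $\langle\lambda,Y\rangle\coloneqq\sum_i\E_\mu[\lambda_i(a_i)\cdot Y_i(a_i)]$. Then $Y^\star$ maximises $\varphi+\langle\lambda,\cdot\rangle$ and minimises $\langle\lambda,\cdot\rangle$ on the closure of $\mathcal K$. Hence
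\begin{equation}\label{eq:fixedmu}
\E_\mu\big[\Psi(a,\lambda(a))\big]=\max_Y\big(\varphi(Y)+\langle\lambda,Y\rangle\big)-\inf_{Y\in\mathcal K}\langle\lambda,Y\rangle=\varphi(Y^\star)\le v_p .
\end{equation}
After extending each $\lambda_i$ by zero, $\Psi(a,\lambda(a))$ is finite on all of $A$.

Next we use the following theorem of the alternative \cite{FGH}. If finitely many real convex functions on a convex set are nowhere all negative, then some convex combination of them is everywhere non-negative. Together with \eqref{eq:fixedmu}, it shows that for every $\eps\in(0,1)$, any finitely many of the inequalities $\Psi(a,\lambda(a))\le v_p+\eps$ have a common solution. By Assumption \ref{ass}.$(ii)$, we have $\Psi(a,\ell)\ge\frac{w_0}2|\ell|_\tau^2-C(1+|\ell|_\tau)$ uniformly in $a$. These solutions can thus be taken with values in one fixed closed ball. Each inequality defines a set which is closed for pointwise convergence, so Tychonoff's theorem yields \eqref{eq:dual}.

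\medskip
\emph{Step $4$: aggregation.}
Choose a dense sequence in $\{(x,\beta,z):x\in A_i,\;\beta\in\Bc_i(x),\;z\in\Zc_i(x)\}$. Let $x^i_t$ be the first coordinate of the first term of this sequence which lies within distance $\delta$ of $(\alpha^i_t,\beta^i_t,\bar z^i_t)$. By Step 1, it is defined almost everywhere. The process $\ell^i_t\coloneqq\lambda_i(x^i_t)$, set to zero on the exceptional set, is bounded. It is $\G^i$-predictable because $x^i$ takes countably many values. Given $\eps>0$, \eqref{eq:dual} and uniform continuity show that, for small $\delta$,
\begin{equation}\label{eq:pointwise}
s(\alpha_t)+H(\ell_t)-\sum_i\ell^i_t\cdot U^i_t\le v_p+\eps,\quad\text{almost everywhere}.
\end{equation}
Put $\vartheta\coloneqq w_0/(w_0+\kappa^2-1)$. Then $\vartheta=1$ if $p=1$, and $\vartheta=\vartheta_T$ if $p=0$. The payments cancel in $\prod_{i=0}^nD_i^{w_i}$. Thus H\"older's inequality and \eqref{eq:exp} give
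\[
1\ge\E^{\P^\alpha}\bigg[D_0^{w_0}\prod_i\big(D_i\mathrm{e}^{\Phi_i(\vartheta\ell^i)}\big)^{w_i}\bigg]
=\E^{\P^\alpha}\bigg[\Ec\Big(-\int m(\vartheta\ell_t)\cdot\d W_t\Big)_T\exp\bigg(\frac1\tau\Big(\sum_{i=0}^ny_i-\int_0^T\Gamma_t\d t\Big)\bigg)\bigg],
\]
where
\[
\Gamma_t\coloneqq s(\alpha_t)+H(\vartheta\ell_t)-\vartheta\sum_i\ell^i_t\cdot U^i_t+\frac{(\kappa^2-1)\vartheta^2}2|\ell_t|_\tau^2 .
\]
Strong convexity gives $H(\vartheta\ell)\le\vartheta H(\ell)+(1-\vartheta)H(0)-\frac{w_0}2\vartheta(1-\vartheta)|\ell|^2_\tau$. We also have $w_0(1-\vartheta)=(\kappa^2-1)\vartheta$ and $s+H(0)\le\vfb$. By \eqref{eq:pointwise}, it follows that $\Gamma_t\le\vartheta(v_p+\eps)+(1-\vartheta)\vfb$. The stochastic exponential has mean one because $\ell$ is bounded. Therefore
\[
\sum_{i=0}^ny_i\le T\big(\vartheta(v_p+\eps)+(1-\vartheta)\vfb\big).
\]
Letting $\eps\to0$, for $p=1$ and for $p=0$, concludes the proof.
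\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Start from a $p_\star$-feasible plan with value at least $v_{p_\star}-\eps/2$, with $\zeta_{i,x}$ and $\phi_{i,x}$ as in \eqref{eq:feas2}. After each modification below, we restore \eqref{eq:feas2} by adding a function of $a_i$ to each $z_i$ and subtracting these functions from $z_0$. A small change in the data leads to a small change in $J$. Notice also that $u_i^\zeta$ is affine in $\zeta$.

\medskip
\emph{Step $1$: finitely supported schedules.}
Mix $\zeta_{i,x}$ with $\zeta^\circ_{i,x}$, giving the latter a small positive weight. Then $x$ is the only action enforced. Now move the mass of this schedule to a fine finite net of $A_{-i}$. The total mass is unchanged, and the change in $u_i^\zeta$ is uniformly small. By compactness, the new schedule enforces an action $x'$ which is as close to $x$ as we wish. Replace $x$ by $x'$ in all the profiles charged by $\mu$, keeping $\phi_{i,x}$ and the values of $z$. Do this for all $i$ and $x$, in such a way that distinct actions remain distinct.

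\medskip
\emph{Step $2$: full support and positive margin.}
Choose finite sets $A'_i\supset F_i$ such that $\mu$ is carried by $A'$, and all $\zeta_{i,x}$ and $\phi_{i,x}$ are carried by $A'_{-i}$. For $x\in A_i'$ with $\mu_i(x)=0$, put $\zeta_{i,x}\coloneqq\zeta^\circ_{i,x}$ and let $\phi_{i,x}$ be uniform on $A'_{-i}$. Put $z_i\coloneqq w_i\pi$ at the profiles not charged by $\mu$. Now mix $\mu$ and each $\phi_{i,x}$ with the uniform law, and each $\zeta_{i,x}$ with $\zeta^\circ_{i,x}$, giving the second term the weight $\delta$ in each case. All margins are then at least $\eta\coloneqq\delta\eta_0$, where $\eta_0>0$ is the smallest margin of the finitely many $\zeta^\circ_{i,x}$. Finally, replace $p_\star$ by $p$.

The correction of $z_i$ is $O(\delta+|p-p_\star|)$ at the actions which had positive probability. It is bounded at the other actions, which have probability $O(\delta)$. Hence $J$ changes by $O(\delta+|p-p_\star|)$, and it suffices to fix $\delta$ small enough.
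\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:impl}]
The mechanism depends on two small parameters $\delta,\eps\in(0,1)$. The constants $C$ below depend neither on them nor on the deviation considered.

\medskip
\emph{Step $1$: scenarios and exposures.}
There are $n+1$ scenarios. In scenario $j$, profiles are drawn from $\mu^j$, where
\[
\mu^0\coloneqq\mu,\qquad\mu^j(a)\coloneqq\mu_j(a_j)\phi_{j,a_j}(a_{-j}),\quad j\ge1.
\]
All these laws have support $A'$, and $\mu^0$ and $\mu^i$ have the same $i$th marginal. The \emph{cells} of agent $i$ are $\{0,i\}$ and the singletons $\{j\}$ with $j\notin\{0,i\}$. Put $p_i^0\coloneqq1-p$, $p^i_i\coloneqq p$, and $p_i^j\coloneqq1$ otherwise. These weights sum to one on each cell.

Fix $i$, $x\in A_i'$ and a cell $\Cc$ of agent $i$. Let $f=(f^j)_{j\in\Cc}$ be strictly positive probability vectors on $A'_{-i}$. We define vectors $Z^j(e)$, as smooth functions of $f$, by
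\begin{equation}\label{eq:Zsum}
\sum_{j\in\Cc}p_i^jf^j(e)Z^j(e)=\zeta_{i,x}(e),\quad e\in A'_{-i},
\end{equation}
together with, when $\Cc=\{0,i\}$,
\begin{equation}\label{eq:Z0}
Z^0(e)\coloneqq z_i(x,e)+\zeta_{i,x}(A_{-i})+\sum_{e'}\Big(p\tau_i\big(f^0(e')-f^i(e')\big)b(x,e')-f^0(e')z_i(x,e')\Big).
\end{equation}
Let $f_\star^j\coloneqq\mu^j(\cdot|x)$. By \eqref{eq:feas2}, we have $Z^0(e)=z_i(x,e)$ when $f=f_\star$. Put
\[
h^j(e)\coloneqq b(x,e)-\gamma_iZ^j(e),\qquad\bar h\coloneqq\sum_{j\in\Cc}p_i^j\sum_ef^j(e)b(x,e)-\gamma_i\zeta_{i,x}(A_{-i}).
\]
Then
\begin{equation}\label{eq:same}
\sum_ef^j(e)h^j(e)=\bar h,\quad j\in\Cc .
\end{equation}
Indeed, the average of these identities with weights $p_i^j$ follows from \eqref{eq:Zsum}, and the identity for $j=0$ follows from \eqref{eq:Z0}. Consider the system
\begin{equation}\label{eq:filter}
\d f^j_t(e)=f^j_t(e)\big(h_t^j(e)-\bar h_t\big)\cdot\big(\d X_t-\bar h_t\d t\big),
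\end{equation}
where the subscript $t$ denotes evaluation at $f_t$. Its coefficients are smooth, and they sum to zero over $e$ by \eqref{eq:same}. Started from $f_\star$, it thus has a unique local strong solution, which consists of probability vectors.

\medskip
\emph{Step $2$: the mechanism.}
Take $\delta$ smaller than half of every coordinate of every $f_\star$. Let $t_0\coloneqq0$. At time $t_k$, restart \eqref{eq:filter} from $f_\star$ for all the finitely many triples $(i,x,\Cc)$. Let $t_{k+1}$ be the minimum of $T$, of $t_k+\delta$, and of the first time at which some coordinate of some system has moved by $\delta$. These are stopping times of $X$ alone. Before truncation at $T$, their increments are i.i.d.\ and positive, so finitely many blocks $(t_k,t_{k+1}]$ cover $(0,T]$ almost surely. All the processes $Z^j_t(e)$ are bounded by $C$.

Independently of $X$, draw a scenario $\Theta$, with $\P[\Theta=j]=\eps$ for each $j\ge1$. Given $\Theta$, draw i.i.d.\ profiles $a^0,a^1,\dots$ from $\mu^\Theta$. The message to agent $i$ consists of his cell containing $\Theta$ and of the sequence $(a_i^k)_{k\ge0}$. The filtration $\G^i$ is generated by $X$ and this message, and $\F$ is generated by $X$ and all the draws, which are made at time $0$. The recommended profile is $\alpha_t\coloneqq a^k$ on the $k$th block.

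On that block, let $Z_{i,t}$ be the process $Z_t^\Theta(a^k_{-i})$ of the system indexed by $i$, $a_i^k$ and the cell of $\Theta$. Let $q_i^j$ be the probability of scenario $j$, conditionally on the cell of agent $i$ which contains it. The payments are
\[
\xi^i\coloneqq\int_0^T\Big(c_i(\alpha_t^i)+\frac{\gamma_i}2\|Z_{i,t}\|^2\Big)\d t+\int_0^TZ_{i,t}\cdot\big(\d X_t-b(\alpha_t)\d t\big)-\tau_i\log\frac{p_i^\Theta}{q_i^\Theta}.
\]
They depend only on $X$ and on the draws, and they have exponential moments of all orders.

\medskip
\emph{Step $3$: the payoff of a deviation.}
Suppose that agent $i$ uses a strategy $\tilde\alpha$ and that the others obey. Let $\Cc$ be his cell. On the $k$th block, write $x=a_i^k$, use the system indexed by $(i,x,\Cc)$, and put
\[
r_t\coloneqq d_i(\tilde\alpha_t,x),\quad\theta_t(e)\coloneqq b(\tilde\alpha_t,e)-b(x,e),\quad g^j_t(e)\coloneqq c_i(\tilde\alpha_t)-c_i(x)-Z^j_t(e)\cdot\theta_t(e).
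\]
Thus $\|\theta_t(e)\|\le Kr_t$. Let $L^j(e)$ start from $1$ at $t_k$ and solve
\[
\d L_t^j(e)=L^j_t(e)\Big(\big(h^j_t(e)+\theta_t(e)\big)\cdot\d X_t+\gamma_ig_t^j(e)\d t\Big).
\]
These processes are $\G^i$-adapted. Multiply the Girsanov density of $(\tilde\alpha,\alpha^{-i})$ by $\exp(-\gamma_i(\xi^i-\int_0^Tc_i(\tilde\alpha_t)\d t))$ and collect the exponents. The result is $p_i^\Theta/q_i^\Theta$ times the product over the blocks of $L^\Theta_{t_{k+1}}(a_{-i}^k)$.

We now condition on $\Gc^i_T$ under $\P$. The recommendations of the agent have the same law in all the scenarios of his cell, so $\Theta$ has conditional law $(q_i^j)_{j\in\Cc}$. Given also $\Theta=j$, the variables $a^k_{-i}$ are independent, with laws $\mu^j(\cdot|a_i^k)$. The expected disutility of the agent is therefore
\begin{equation}\label{eq:disut}
\E^\P\bigg[\sum_{j\in\Cc}p_i^jR^j_T\bigg],\quad\text{where }R^j_0\coloneqq1\text{ and }R^j_t\coloneqq R^j_{t_k}\sum_ef^j_\star(e)L^j_t(e)\text{ on the $k$th block.}
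\end{equation}
Let $\tilde f^j_t$ be the probability vector proportional to $f_\star^jL_t^j$. Then $\d R^j_t=R^j_t(\tilde h^j_t\cdot\d X_t+\gamma_i\tilde g^j_t\d t)$, with
\[
\tilde h_t^j\coloneqq\sum_e\tilde f_t^j(e)\big(h_t^j(e)+\theta_t(e)\big),\qquad\tilde g_t^j\coloneqq\sum_e\tilde f_t^j(e)g_t^j(e).
\]
By \eqref{eq:filter}, $f_t^j(e)$ is proportional, as a function of $e$, to $f^j_\star(e)\Ec(\int_{t_k}^\cdot h^j_u(e)\cdot\d X_u)_t$. Hence $\tilde f^j_t(e)$ is proportional to $f^j_t(e)\exp(N_t(e))$, where
\[
N_t(e)\coloneqq\int_{t_k}^t\theta_u(e)\cdot\Big(\d X_u-b(x,e)\d u-\frac12\theta_u(e)\d u\Big).
\]
The cost terms do not appear because they do not depend on $e$. Put $\bar N_t\coloneqq\max_e|N_t(e)|$. Differentiating the normalisation of $f^j_t\exp(uN_t)$ with respect to $u\in[0,1]$ gives
\begin{equation}\label{eq:tv}
\sum_e\big|\tilde f_t^j(e)-f^j_t(e)\big|\le2\bar N_t .
\end{equation}
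If the agent obeys, then $\tilde g^j=0$ and $\tilde h^j$ is bounded, so \eqref{eq:disut} equals $1$. Thus $y_i(\alpha)=0$.

\medskip
\emph{Step $4$: no deviation is profitable.}
Let $\hat h\coloneqq\sum_{j\in\Cc}p_i^j\tilde h^j$, which is bounded by $C$, and let $\hat\P$ have density $\Ec(\int\hat h_t\cdot\d X_t)_T$ with respect to $\P$. By the inequality of arithmetic and geometric means, and then by Jensen's inequality, \eqref{eq:disut} is at least
\begin{equation}\label{eq:amgm}
\E^\P\bigg[\prod_{j\in\Cc}(R_T^j)^{p_i^j}\bigg]=\E^{\hat\P}\Big[\mathrm{e}^{\int_0^T\Xi_t\d t}\Big]\ge\exp\bigg(\E^{\hat\P}\bigg[\int_0^T\Xi_t\d t\bigg]\bigg),
\end{equation}
where
\[
\Xi_t\coloneqq\gamma_i\sum_{j\in\Cc}p_i^j\tilde g^j_t-\frac12\sum_{j\in\Cc}p_i^j\|\tilde h_t^j-\hat h_t\|^2 .
\]
For the first sum, \eqref{eq:Zsum}, \eqref{eq:tv} and the margin give
\[
\sum_{j\in\Cc}p_i^j\tilde g^j_t\ge c_i(\tilde\alpha_t)-c_i(x)-\sum_e\zeta_{i,x}(e)\cdot\theta_t(e)-Cr_t\bar N_t\ge\eta r_t^2-Cr_t\bar N_t .
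\]
The second sum measures what the agent learns about the scenario. It is zero if $\Cc$ is a singleton, and equals $p(1-p)\|\tilde h^0_t-\tilde h_t^i\|^2$ otherwise. By \eqref{eq:same} and \eqref{eq:tv}, we have $\|\tilde h^j_t-\bar h_t\|\le Kr_t+C\bar N_t$. With $\eta'\coloneqq\gamma_i\eta-2K^2p(1-p)>0$, we obtain
\begin{equation}\label{eq:Xi}
\Xi_t\ge\eta'r_t^2-Cr_t\bar N_t-C\bar N_t^2\ge\frac{\eta'}2r_t^2-C\bar N_t^2 .
\end{equation}
Under $\hat\P$, the volatility and the drift of $N(e)$ are bounded by $Cr_t$, and each block has length at most $\delta\le1$. The inequalities of Doob and Cauchy--Schwarz yield
\[
\E^{\hat\P}\bigg[\int_{t_k}^{t_{k+1}}\bar N_t^2\d t\bigg]\le\delta\,\E^{\hat\P}\bigg[\sup_{t_k<t\le t_{k+1}}\bar N^2_t\bigg]\le C\delta\,\E^{\hat\P}\bigg[\int_{t_k}^{t_{k+1}}r_t^2\d t\bigg].
\]
Summing over $k$ and using \eqref{eq:Xi}, we see that the right-hand side of \eqref{eq:amgm} is at least $1$ once $\delta$ is small enough. The threshold does not depend on $\tilde\alpha$. Hence $\alpha$ is a Nash equilibrium.

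\medskip
\emph{Step $5$: the payoff of the principal.}
Put $Z_{0,t}\coloneqq\pi-\sum_iZ_{i,t}$ and
\[
\psi_t\coloneqq s(\alpha_t)-\sum_{i=0}^n\frac{\gamma_i}2\|Z_{i,t}\|^2,\qquad\Lambda\coloneqq\Ec\Big(\int\big(b(\alpha_t)-\gamma_0Z_{0,t}\big)\cdot\d X_t\Big)_T .
\]
Then $|\psi_t|\le C$, $\E^\P[\Lambda|\Fc_0]=1$ and $\E^\P[\Lambda^2|\Fc_0]\le C$. Substituting the payments gives
\[
\mathrm{e}^{-\gamma_0y_0(\alpha)}=\E^\P\bigg[\Lambda\exp\bigg(-\gamma_0\int_0^T\psi_t\d t-\gamma_0\sum_i\tau_i\log\frac{p_i^\Theta}{q_i^\Theta}\bigg)\bigg].
\]
On $\{\Theta\ne0\}$, all the logarithms are non-negative for small $\eps$, so this event contributes at most $C\eps$. On $\{\Theta=0\}$, each logarithm is at least $\log(1-p)$, and $\|Z_{i,t}-z_i(\alpha_t)\|\le C\delta$. On this event, $\int_0^T\psi_t\d t$ is therefore within $C\delta$ of
\[
\sum_k(t_{k+1}-t_k)\bigg(s(a^k)-\sum_{i=0}^n\frac{\gamma_i}2\|z_i(a^k)\|^2\bigg).
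\]
Under $\P$, the blocks are independent of the profiles. Given $X$ and $\Theta=0$, the last sum has mean $TJ(\mu,z)$ and variance at most $C\delta$. By the Cauchy--Schwarz inequality,
\[
\mathrm{e}^{-\gamma_0y_0(\alpha)}\le\exp\bigg(-\gamma_0\Big(TJ(\mu,z)+\sum_i\tau_i\log(1-p)\Big)\bigg)+C\big(\sqrt\delta+\eps\big).
\]
Since $y_i(\alpha)=0$ for every agent, letting $\delta$ and $\eps$ tend to zero proves \eqref{eq:impl}.
\end{proof}

\end{document}
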